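# Sketching information divergences without shared randomness

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounded $f$-divergences such as Hellinger, Jensen–Shannon and $\ell_1$ can be estimated to any fixed additive error from one data stream in logarithmic space. Guha, Indyk and McGregor (Mach. Learn. 72:5–19, 2008) proved this and asked whether it remains true when the stream is divided among $k$ sites, each of which sends one message to a referee. If all sites hold a common random seed, linear sketches show that it does. This paper considers the case where they do not.

Our main result is that the answer then changes almost as much as it can. Fix any bounded, nonzero $f$-divergence on $n$-point distributions and any error smaller than half its range. With private coins, a polylogarithmic number of sites already forces $\Omega(n/\log^2 n)$ bits of communication. For fixed $k$ and streams of polynomial length, the cost lies between $n^{1-O(\log k/\sqrt k)}$ and $n^{1-\Omega(1/\sqrt k)}$. It is $n^{1-1/k}$, up to a logarithmic factor, once the error is small enough in terms of $f$ and $k$. If every group of $t$ sites has a seed of its own, the least $t$ that permits logarithmic messages is $\Theta(\sqrt k)$.

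**Keywords** Information divergences · Distributed streams · Simultaneous messages · Private coins · Communication complexity

## 1 Introduction

Large data sets are often collected in many places at once. A standard way to analyze them is for each site to send a short summary to a referee. The difficulty is that occurrences of the same item may be scattered over many sites, so that no site knows any item's frequency. We study the comparison of two distributions presented in this way.

**Definition 1** In the *distributed data-stream model*, each site $j\in[k]$ observes a stream of tokens from $\{p,q\}\times[n]$, with at most $m$ tokens over all sites. Site $j$ sees $a^j_i$ copies of $\langle p,i\rangle$ and $b^j_i$ copies of $\langle q,i\rangle$. Write $a_i=\sum_j a^j_i$, $m(p)=\sum_i a_i$ and $p_i=a_i/m(p)$, and define $b_i$, $m(q)$ and $q_i$ likewise. An answer is required only when $m(p),m(q)>0$.

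Guha et al. (2008) showed that the usual information divergences, other than $\ell_1$ and $\ell_2^2$, have no small-space multiplicative approximation even on one stream. They gave additive approximations instead, and closed with two questions. The first, on aggregate streams, was taken up by Abdullah et al. (2016). The second asks whether additive approximation is possible in the distributed model.

If all sites use the same random hash functions, a positive answer is not hard. A bounded $f$-divergence is uniformly close to a finite combination of norms $\|(1-\rho)p-\rho q\|_1$, and the linear sketch of Indyk (2000) estimates these. However, the algorithm of Guha et al. uses no hash function at all. Like the sampling estimator of Alon et al. (1999), it only tosses fresh coins. We ask whether a distributed version can do without coordination too, and if not, how much it needs. We measure coordination as Gavinsky et al. (2013) do.

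**Definition 2** A *$t$-shared protocol* has an independent random string $R_T$ for each nonempty $T\subseteq[k]$ with $|T|\le t$, visible to the sites in $T$. Site $j$ sends $c_j$ bits determined by its stream and the strings it sees. The referee answers from the messages, and the *cost* is $C=\sum_jc_j$. The protocol is an *$\epsilon$-approximation* if on every input it has additive error at most $\epsilon$ with probability at least $3/4$.

Thus $t=1$ means private coins and $t=k$ means a common seed. Local memory is not restricted.

For two sites with private coins, EQUALITY costs $\Theta(\sqrt n)$ bits (Ambainis 1996; Newman and Szegedy 1996; Babai and Kimmel 1997). This implies an $\Omega(\sqrt n)$ bound for our problem, and Feldman et al. (2010) used it to separate streaming from distributed computation. Fischer et al. (2016) extended the square-root bound to many players. Larger bounds are known for specially designed problems, even with quantum messages. Gavinsky et al. (2013) obtained $\Omega(n^{1-2/k})$ for GAP-PARITY, and Montealegre et al. (2026) obtained $\Omega(n^{1-1/k})$ for unambiguous protocols solving a relational problem. Parity can be encoded in a divergence, as in Sect. 4, but the resulting gap shrinks as $k$ grows. For an error that is an arbitrary fixed fraction of the range, we know of no earlier bound above $\sqrt n$.

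*The information divergences* We treat the same two families as Guha et al.

**Definition 3** A convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ defines the *$f$-divergence*
$$\mathcal D_f(p,q)=\sum_i p_if(q_i/p_i),$$
with boundary terms given by limits. It is *bounded* if $f(0)=\lim_{u\to0}f(u)$ and $f^*(0)=\lim_{u\to\infty}f(u)/u$ are finite. Its range is then $[0,\Delta]$, where $\Delta=f(0)+f^*(0)$. We always assume $\Delta>0$.

A differentiable, strictly convex $F$ defines the *Bregman divergence*
$$\mathcal B_F(p,q)=\sum_i\big(F(p_i)-F(q_i)-(p_i-q_i)F'(q_i)\big).$$

Unbounded $f$-divergences already need linear space on one stream (Guha et al. 2008). For a bounded one, error $\Delta/2$ is achieved without communication.

*Our contributions* Fix a bounded $\mathcal D_f$ and any $\epsilon\in(0,\Delta/2)$. In Sect. 3 we prove the *Coordination Theorem*, which shows that it is hard even to tell nearly equal distributions from nearly disjoint ones. It gives the following bounds for $\epsilon$-approximation.

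- With private coins, the cost is $\Omega(n/\log^2n)$ for some $k=O(\log^5n)$, and $\Omega(n/\log n)$ for some $k=n^{o(1)}$. In the first case no protocol improves on sending all the data by more than a polylogarithmic factor.
- For fixed $k$, the cost of a $t$-shared protocol is at least $n^{1-O((t+\log k)/\sqrt k)}$.
- The same bounds hold for estimating the number of distinct items within any constant factor.

In Sects. 4 and 5 we determine how far these bounds can be pushed. Here $k$ is fixed and $m=\operatorname{poly}(n)$.

- There is a $t$-shared protocol of cost $O(n^{1-1/g}\log n)$, where $g=\lceil\min(k,O(\sqrt k))/t\rceil$. Hence logarithmic cost is possible exactly when $t$ reaches order $\sqrt k$. Below that order, the exponent is $1-\Theta(t/\sqrt k)$ for all $t\ge\log k$.
- If $\epsilon$ is small enough in terms of $f$ and $k\ge2$, the private-coin cost is $n^{1-1/k}$ up to a factor $O(\log n)$.
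- In contrast, if $F'$ is continuous on $[0,1]$, then $\mathcal B_F$ has a deterministic $\epsilon$-approximation with logarithmic messages.

## 2 Preliminaries

This section collects three facts needed for the main theorem. We write $\mathrm{TV}$ for half the $\ell_1$ distance and $\|X\|_s=(E|X|^s)^{1/s}$ for a random variable $X$. Information is measured in bits, and $\log$ has base 2.

### 2.1 $f$-divergences

For a bounded $\mathcal D_f$, define
$$\psi(x,y)=\frac{f(0)x+f^*(0)y-xf(y/x)}{\Delta},\qquad \chi(\rho)=\psi(\rho,1-\rho),\qquad \Psi=\sum_i\psi(p_i,q_i).$$
Then $\mathcal D_f=\Delta(1-\Psi)$. The function $\psi$ is continuous, concave and homogeneous of degree one on $\mathbb R_+^2$. Since $\chi(0)=\chi(1)=0$ and $\chi(1/2)=1/2$, concavity gives $\min(\rho,1-\rho)\le\chi(\rho)\le1$.

**Lemma 4** *For bounded $\mathcal D_f$ and $\epsilon<\Delta/2$, there is $\beta\in(0,1/2)$ such that any value within $\epsilon$ of $\mathcal D_f(p,q)$ distinguishes $\mathrm{TV}(p,q)\le\beta$ from $\mathrm{TV}(p,q)\ge1-\beta$.*

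*Proof* By continuity, for every $\delta>0$ there is $L$ with $\chi(\rho)\le\delta+L\min(\rho,1-\rho)$. Since $\sum_i\min(p_i,q_i)=1-\mathrm{TV}$,
$$1-\mathrm{TV}\le\Psi\le2\delta+L(1-\mathrm{TV}).$$
The two cases give $\mathcal D_f\le\beta\Delta$ and $\mathcal D_f\ge(1-2\delta-L\beta)\Delta$. These differ by more than $2\epsilon$ if we choose first $\delta$ and then $\beta$ small enough. □

### 2.2 Matching moments

The expected frequency of each item will be drawn from one of two laws. Under the first, tokens belong to frequent items. Under the second, almost all belong to rare items. Matching the moments of such laws is a standard step in sampling lower bounds (Raskhodnikova et al. 2009; Wu and Yang 2016). The interpolation nodes below come from dual polynomials for OR (Špalek 2008; Bun and Thaler 2015).

**Lemma 5** *Let $\gamma\in(0,1/2)$ and $B=9/\gamma^3$, and let $r\ge2$ be an integer. There are finitely supported laws $\pi_0,\pi_1$ on $[0,Br^2]$, with mean $\gamma$ and the same first $r$ moments, such that*

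1. *$\pi_0$ has no mass in $(0,\gamma^{-2})$.*
2. *$\pi_1(\{\gamma\})\ge1/2$ and $E_{\pi_1}\min(Z,Z^2)\le2\gamma^2$.*
3. *$E_{\pi_0}[Z^2e^{Z/(2Br)}]\le3\gamma Br$.*

*Proof* Let $u_0=1$ and $u_\ell=8\ell^2/\gamma$ for $\ell\in[r]$, and put $z_\ell=\gamma+u_\ell/\gamma^2$. Then $z_0\le B$, and $z_\ell\le B\ell^2$ for $\ell\ge1$. By Lagrange interpolation, every polynomial $P$ of degree at most $r$ satisfies
$$P(\gamma)=\sum_{\ell=0}^r\lambda_\ell P(z_\ell),\qquad\text{where }\lambda_\ell=\prod_{\ell'\ne\ell}\frac{u_{\ell'}}{u_{\ell'}-u_\ell}.$$
Here $\lambda_0>0$, and for $\ell\ge1$,
$$|\lambda_\ell|=\frac{2}{u_\ell-1}\cdot\frac{(r!)^2}{(r-\ell)!\,(r+\ell)!}=\frac{2}{u_\ell-1}\prod_{v=1}^{\ell}\Big(1-\frac{\ell}{r+v}\Big)\le\frac{\gamma}{2\ell^2}e^{-\ell^2/(2r)}.\tag{1}$$
In particular $\sum_{\ell\ge1}|\lambda_\ell|\le\gamma$.

Let $\omega_0$ put mass $\lambda_\ell$ at $z_\ell$ whenever $\lambda_\ell>0$. Let $\omega_1$ put mass $1$ at $\gamma$, and mass $|\lambda_\ell|$ at $z_\ell$ whenever $\lambda_\ell<0$. These measures agree on polynomials of degree at most $r$, so they have a common total mass $W\in[1,1+\gamma]$.

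For $z>0$ set $\pi_b(\{z\})=\gamma\,\omega_b(\{z\})/(Wz)$. All atoms lie at or above $\gamma$, so these masses sum to at most 1. Put the remainder at 0. Both laws have mean $\gamma$, their first $r$ moments agree, and claim 1 is immediate.

For claim 2, we have $\pi_1(\{\gamma\})=1/W$ and $E_{\pi_1}\min(Z,Z^2)\le\gamma\int\min(1,z)\,d\omega_1\le2\gamma^2$.

The expectation in claim 3 is at most $\gamma\sum_\ell|\lambda_\ell|z_\ell e^{z_\ell/(2Br)}$. Since $\lambda_0\le W\le2$, the term $\ell=0$ of the sum is at most $4B\le 2Br$. By (1), each of the other $r$ terms is at most $B$. □

### 2.3 Correlated bits

Keep the notation of Lemma 5, assume $k\ge12Br^2$, and set
$$\Theta=2Z/k,\qquad\theta=E\Theta=2\gamma/k,\qquad\tau=2Br^2/k.$$
Then $0\le\Theta\le\tau\le1/6$ and $\theta\le1/18$. Call an exponent $s$ *admissible* if
$$\text{(a) } s\ge4\ln(1/\theta),\qquad\text{or}\qquad\text{(b) } 1<s\le2\ \text{ and }\ 4r\tau^2\le(s-1)\theta^{2/s}.$$

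**Lemma 6** *Draw $Z$ from $\pi_0$ or $\pi_1$. Given $Z$, let $Y_1,\dots,Y_r$ be independent bits with mean $\Theta$. For admissible $s$ and nonnegative functions $g_1,\dots,g_r$,*
$$E\prod_{j=1}^r g_j(Y_j)\le\prod_{j=1}^r\|g_j(Y_j)\|_s.$$

*Proof* The joint law of the bits depends only on the first $r$ moments of $Z$, so assume $Z\sim\pi_0$. For $g\ge0$ write $\bar g=(1-\Theta)g(0)+\Theta g(1)$. By Hölder's inequality the left side is at most $\prod_j\|\bar g_j\|_r$. It therefore suffices to show $\|\bar g\|_r\le\|g(Y_1)\|_s$.

Assume (a). If $g(1)\ge2g(0)$, then
$$\bar g\le\tfrac34g(1)\le\theta^{1/s}g(1)\le\|g(Y_1)\|_s.$$
Otherwise scale so that $g(0)=1$ and $g(1)=1+u$ with $|u|\le1$. Claim 3 of Lemma 5 and $k\ge12Br^2$ give $rE[\Theta^2e^{r\Theta}]\le\theta/2$. Using $e^x\le1+x+x^2e^{|x|}/2$,
$$E\bar g^{\,r}\le Ee^{ru\Theta}\le1+r\theta(u+u^2/4),$$
so $\ln\|\bar g\|_r\le\theta(u+u^2/4)$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
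$$2\ln\|g(Y_1)\|_2=\ln\big(1+\theta(2u+u^2)\big)\ge\theta(2u+u^2)-9\theta^2u^2\ge2\theta(u+u^2/4).$$
This suffices because $s\ge2$.

Assume (b). We use the following inequality (Ricard and Xu 2016): for $1<v\le2$,
$$\|X\|_v^2\ge(EX)^2+(v-1)\|X-EX\|_v^2,$$
and the reverse holds for $v\ge2$. Write $g(Y_1)=c+u(Y_1-\theta)$, so that $\bar g=c+u(\Theta-\theta)$. Since $\|Y_1-\theta\|_s\ge\theta^{1/s}/2$,
$$\|\bar g\|_r^2\le c^2+ru^2\tau^2\le c^2+(s-1)u^2\theta^{2/s}/4\le\|g(Y_1)\|_s^2.\qquad\square$$

## 3 Coarse approximations

We now prove the main theorem. It concerns the easiest form of the comparison problem, and so applies to all bounded $f$-divergences at once.

**Theorem 7** (Coordination Theorem) *For every $\beta\in(0,1/2)$ there is $K$ with the following property. Suppose a $t$-shared protocol distinguishes $\mathrm{TV}(p,q)\le\beta$ from $\mathrm{TV}(p,q)\ge1-\beta$ with probability $3/4$ on inputs with at most $n$ tokens. Then its cost is*

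1. *$\Omega\big(n^{1-K(t+\log k)/\sqrt k}\big)$, for fixed $k\ge2$ and $t$;*
2. *$\Omega(n/\log^2n)$, if $t=1$ and $k\ge K\log^5n$;*
3. *$\Omega(n/\log n)$, if $t=1$ and $k\ge2^{K(\log\log n)^2}$.*

*The implied constants depend only on $\beta$ and, in the first case, on $k$.*

For comparison, $O(n/\log n)$ independent samples suffice to estimate $\mathrm{TV}$ to constant error (Valiant and Valiant 2011).

No single input distribution can prove the theorem, because a fixed choice of hash functions succeeds against any fixed distribution. The hard inputs must depend on the protocol. As in Gavinsky et al. (2013), we alter items that have little influence on the messages, one at a time. Matching moments ensure that an alteration is noticed only through $r$ messages jointly.

The main obstacle is that the sites' inputs are now correlated, so the sites could use the data itself as a seed and concentrate on the same item. Lemma 6 limits this. Bavarian et al. (2014) used hypercontractivity for a related purpose, with two players who hold correlated random strings.

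*Proof* Let $\gamma=\beta/40$ and use the notation of Sect. 2. Suppose that $r\ge2$, $k\ge12Br^2$, $n\ge B^2r$, and that $s\ge t$ is admissible. We will show
$$C\ge\gamma^2(80Br)^{-s}\,n^{1-2s/r}.\tag{2}$$
Extend each site's message function arbitrarily to inputs outside the promise.

*The inputs.* For $J\subseteq[n]$, define a distribution $\mu_J$ by treating the items independently, as follows.

- Draw $Z_i$ from $\pi_1$ if $i\in J$, and from $\pi_0$ otherwise.
- Given $Z_i$, draw independent bits $Y_{1,i},\dots,Y_{k,i}$ with mean $\Theta_i=2Z_i/k$.
- If $Y_{j,i}=0$, let $X_{j,i}$ be empty. Otherwise let it independently be empty, $\langle p,i\rangle$ or $\langle q,i\rangle$ with probabilities $1/2,1/4,1/4$.

Site $j$ receives the tokens $X_j=(X_{j,i})_i$ in order of $i$. It does not see $Y_j=(Y_{j,i})_i$. Let $M_j$ be its message, let $R$ denote all the random strings, and let $\Pi_J$ be the law of $(M_1,\dots,M_k)$ under $\mu_J$. Because the moments match, the joint law of any $r$ of the vectors $Y_j$ does not depend on $J$.

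*Most items have little influence.* Fix $R$ and the bits $Y_{j,i'}$ with $i'\ne i$. Let $Q_j^0$ and $Q_j^1$ be the laws of $M_j$ when $Y_{j,i}$ is 0 and 1. Define
$$h_{j,i}=\frac12\sum_M\frac{(Q_j^1(M)-Q_j^0(M))^2}{Q_j^1(M)+Q_j^0(M)}\in[0,1].$$
This is a function of those bits and of the strings visible to site $j$, so $Eh_{j,i}$ does not depend on $J$. It satisfies
$$h_{j,i}\le\sum_M\Big(\sqrt{Q_j^1(M)}-\sqrt{Q_j^0(M)}\Big)^2\le\mathrm{KL}(Q_j^0\,\|\,Q_j^1).$$

When $Y_{j,i}=1$, the entry $X_{j,i}$ is empty with probability $1/2$, and in that event the message has law $Q^0_j$. Hence $I(M_j;X_{j,i}\mid Y_j,R)\ge(\theta/2)Eh_{j,i}$. The entries of $X_j$ are independent given $(Y_j,R)$, so
$$c_j\ge I(M_j;X_j\mid Y_j,R)\ge\sum_iI(M_j;X_{j,i}\mid Y_j,R)\ge\frac{\gamma}{k}\sum_iEh_{j,i}.$$
Let $\eta=C/(\gamma^2n)$, and let $G$ be the set of items with $\frac1k\sum_jEh_{j,i}\le\eta$. Summing over $j$ shows that $|G|\ge(1-\gamma)n$.

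*The protocol separates $\mu_\emptyset$ from $\mu_G$.* Put $\bar m=\gamma n/2$ and
$$\xi=|m(p)/\bar m-1|+|m(q)/\bar m-1|.$$
Under every $\mu_J$ we have $Ea_i=\gamma/2$ and $Ea_i^2\le EZ_i/2+EZ_i^2/4\le\gamma Br$, and the same holds for $b_i$. By independence of the items, $E\xi\le4\sqrt{Br/(\gamma n)}\le2\gamma$. When $\xi<1$, both distributions are defined, there are at most $n$ tokens, and
$$\mathrm{TV}(p,q)\le V_0:=\xi+\sum_i\frac{|a_i-b_i|}{\bar m},\qquad 1-\mathrm{TV}(p,q)\le V_1:=\xi+\sum_i\frac{\min(a_i,b_i)}{\bar m}.$$

We have $E[(a_i-b_i)^2\mid Z_i]=Z_i$, and $\sqrt{Z_i}\le\gamma Z_i$ on the support of $\pi_0$. Thus $EV_0\le4\gamma$ under $\mu_\emptyset$.

Since $\min(a_i,b_i)$ is at most both $a_i$ and $a_ib_i$, its conditional mean is at most $\min(Z_i,Z_i^2)/2$. Under $\mu_G$ its mean is therefore at most $\gamma^2$ for $i\in G$, and at most $\gamma/2$ otherwise. Thus $EV_1\le5\gamma$ under $\mu_G$.

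By Markov's inequality, each distribution satisfies its side of the promise with probability at least $7/8$. Consequently
$$\mathrm{TV}(\Pi_\emptyset,\Pi_G)\ge2\cdot\tfrac78\cdot\tfrac34-1>\tfrac14.\tag{3}$$

*Changing one item.* Let $i\in G$ and $i\notin J$. Condition on $R$ and on all $Y_{j,i'}$ with $i'\ne i$. These variables have the same law under $\mu_J$ and $\mu_{J\cup\{i\}}$. Let $d$ be the total variation distance between the two conditional laws of the messages.

Given also $\Theta_i$, the messages are independent, and $M_j$ has law
$$(1-\Theta_i)Q_j^0+\Theta_iQ_j^1=Q_j\cdot\big(1+(\Theta_i-\tau)u_j\big),$$
where $Q_j=(1-\tau)Q_j^0+\tau Q_j^1$ and $u_j=(Q_j^1-Q_j^0)/Q_j$. Under $Q_j$ the function $u_j$ has mean zero. Since $Q_j\ge\tau(Q_j^0+Q_j^1)$,
$$\tau^2E_{Q_j}u_j^2\le v_j:=2\tau h_{j,i}\le1.$$

With respect to $\prod_jQ_j$, the difference of the two conditional laws has density
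$$\sum_{S\subseteq[k]}\sigma_{|S|}\prod_{j\in S}u_j,\qquad\text{where }\sigma_\ell=E_{\pi_1}(\Theta-\tau)^\ell-E_{\pi_0}(\Theta-\tau)^\ell.$$
The products are orthogonal, $\sigma_\ell=0$ for $\ell\le r$, and $|\sigma_\ell|\le2\tau^\ell$. By Cauchy–Schwarz, $d^2\le\sum_{\ell\ge r}e_\ell$, where $e_\ell$ is the $\ell$th elementary symmetric polynomial in $v_1,\dots,v_k$.

Let $V=\sum_jv_j$. Since each $v_j\in[0,1]$,
$$(V-\ell)e_\ell\le(\ell+1)e_{\ell+1}\le Ve_\ell.$$
If $V\le r$, the upper bound gives $\sum_{\ell\ge r}e_\ell\le(r+1)e_r$. If $V>r$, the lower bound gives $e_r\ge1\ge d^2$. In both cases,
$$d^2\le(r+1)e_r.\tag{4}$$

*The sites cannot agree on an item.* We claim that for every set $S$ of $r$ sites,
$$E\prod_{j\in S}h_{j,i}\le\prod_{j\in S}\|h_{j,i}\|_s\le\prod_{j\in S}(Eh_{j,i})^{1/s}.\tag{5}$$
The underlying variables form independent blocks: a column $(Y_{j,i'})_{j\in S}$ for each $i'\ne i$, and the strings $R_T$. Integrate out one block at a time, replacing each factor by its $L_s$ norm over that block. For a column, Lemma 6 shows that this can only increase the expectation. For a string, Hölder's inequality shows the same, because at most $t\le s$ factors depend on it (compare Finner 1992). After each step, the $j$th factor still depends only on $Y_j$ and the strings visible to site $j$. This proves the first inequality. The second holds because $0\le h_{j,i}\le1$.

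By (5), the concavity of $x^{1/s}$ and the definition of $G$,
$$Ee_r\le\frac1{r!}\Big(2\tau\sum_j(Eh_{j,i})^{1/s}\Big)^r\le\frac{(2\tau k\eta^{1/s})^r}{r!}\le\big(4eBr\,\eta^{1/s}\big)^r.$$
Now add the items of $G$ one at a time. Each step changes the law of the messages by at most $Ed\le(Ed^2)^{1/2}$ in total variation. So (3) and (4) give
$$\tfrac14\le n\sqrt{r+1}\,\big(4eBr\,\eta^{1/s}\big)^{r/2}.$$
Since $(16(r+1))^{1/r}\le7$ and $28e\le80$, we obtain (2).

*Parameters.* For claim 1 we may assume $k\ge48B$, since otherwise a large $K$ makes the claim trivial. Take $r=\lfloor\sqrt{k/(12B)}\rfloor$ and $s=\max(t,4\ln(1/\theta))$.

For the other two claims take $r=\lceil\log n\rceil$, so that $n^{2s/r}\le16$ whenever $s\le2$. The exponent $s=2$ satisfies (b) once $k\ge8B^2r^5/\gamma$, which gives claim 2.

Finally take $s=1+1/\log r$. We have $\tau/\theta=Br^2/\gamma$, $\theta\le1/k$ and $2-2/s\ge s-1$. So (b) holds once $k^{1/\log r}\ge4B^2r^5\gamma^{-2}\log r$, which follows from the hypothesis of claim 3 for large $K$. As $r^s=2r$, claim 3 follows. □

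The theorem has two corollaries. The first is immediate from Lemma 4.

**Corollary 8** ($f$-divergences) *For bounded $\mathcal D_f$ and fixed $\epsilon<\Delta/2$, the bounds of Theorem 7 hold for every $t$-shared $\epsilon$-approximation of $\mathcal D_f$, with constants depending on $f$ and $\epsilon$ in place of $\beta$.*

**Corollary 9** (Distinct elements) *For fixed $\alpha\ge1$, the bounds of Theorem 7 hold for estimating the size of the union of $k$ subsets of $[n]$, one per site, within a factor $\alpha$ with probability $3/4$. The constants depend on $\alpha$ in place of $\beta$.*

*Proof* Correctness was used only to obtain (3). Give each site the set of items among its tokens, and take $\gamma=1/(100\alpha)$.

Under $\mu_\emptyset$, an item occurs with probability at most $\Pr[Z_i>0]\le\gamma^3$. So the union has size at most $8\gamma^3n$ with probability at least $7/8$.

Under $\mu_G$, at least $n/2$ items occur independently, each with probability at least $(1-e^{-\gamma})/2\ge\gamma/4$. For large $n$, the union has size at least $\gamma n/16$ with probability at least $7/8$. The ratio of the two sizes exceeds $\alpha^2$, so (3) holds. □

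## 4 Fine approximations

When the error is small in terms of $k$, the private-coin exponent can be found exactly. We first prove a bound for the GAP-PARITY problem of Gavinsky et al. (2013). Site $j$ holds $x_j\in\{0,1\}^N$, and the referee must decide whether $x_1\oplus\dots\oplus x_k$ has weight at most $N/3$ or at least $2N/3$.

**Theorem 10** *Every private-coin protocol that solves GAP-PARITY for $k\ge2$ sites with probability $3/4$ satisfies*
$$\prod_{j=1}^kc_j\ge\frac1{32}\Big(\frac N{576k^2}\Big)^{k-1}.$$
*In particular, its cost is $\Omega(N^{1-1/k}/k)$.*

The idea is to perturb each input distribution until the site's message retains only a small fraction of any information about its input. We use the convex-envelope description of such contraction inequalities (Ahlswede and Gács 1976; Anantharam et al. 2013).

*Proof* Every $c_j$ is positive, since complementing $x_j$ changes the answer. Put $\eta_j=(24k)^2c_j/N$. Among all laws for the input $X_j$ of site $j$, let $\nu_j$ minimize $H(M_j)-\eta_jH(X_j)$.

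Suppose $W\to X_j\to M_j$ is a Markov chain with $X_j\sim\nu_j$. Applying minimality to the law of $X_j$ given each value of $W$, and averaging, gives
$$I(W;M_j)\le\eta_jI(W;X_j).\tag{6}$$
Comparison with the uniform law gives $N-H(\nu_j)\le c_j/\eta_j=N/(24k)^2$.

By the transportation inequality of Marton (1986), any law $\nu$ on $\{0,1\}^N$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{N(N-H(\nu))}$. For $\nu_j$ this is at most $N/(24k)$.

For $b\in\{0,1\}$, draw $U_1,\dots,U_k$ uniformly subject to $U_1\oplus\dots\oplus U_k=(b,\dots,b)$. Obtain each $X_j$ from $U_j$ through its coupling, independently. With probability at least $7/8$, at most $N/3$ bits change in all. As in (3), the laws of the messages for $b=0$ and $b=1$ are at distance at least $1/4$.

Fix $b$. Any $k-1$ of the pairs $(X_j,M_j)$ are independent. Define
$$I_j=I(M_k;M_1,\dots,M_j,X_{j+1},\dots,X_{k-1}),$$
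so that $I_0\le c_k$. For $1\le j<k$, let $V=(M_1,\dots,M_{j-1},X_{j+1},\dots,X_{k-1})$. Each of $M_k$ and $X_j$ is independent of $V$. Given $V$, therefore, $X_j$ still has law $\nu_j$, and $M_k\to X_j\to M_j$ is a Markov chain. By (6),
$$I_j=I(M_k;M_j\mid V)\le\eta_jI(M_k;X_j\mid V)=\eta_jI_{j-1}.$$
Hence $I_{k-1}\le c_k\prod_{j<k}\eta_j$.

Since $M_1,\dots,M_{k-1}$ are independent, $I_{k-1}$ is the relative entropy of the joint law of the messages from the product of their marginals. That product does not depend on $b$. For one value of $b$ the joint law is at distance at least $1/8$ from it, and Pinsker's inequality gives $I_{k-1}\ge1/32$. This proves the product bound. The cost bound follows from the inequality of arithmetic and geometric means. □

**Corollary 11** *For every bounded $\mathcal D_f$ and fixed $k\ge2$, there is $\epsilon_0>0$ such that any private-coin $\epsilon_0$-approximation costs $\Omega(n^{1-1/k})$, even on inputs with $O(n)$ tokens.*

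*Proof* The sequence $\psi(1,v)$, $v=0,1,2,\dots$, begins with $0,1$. It is $o(v)$, because $\psi(1/v,1)\to0$. So it is not a polynomial, and one of its $k$th differences is nonzero. That is, for some integer $v_0\ge0$,
$$\kappa=\sum_{y\in\{0,1\}^k}(-1)^{|y|}\psi(1,v_0+|y|)\ne0.$$

Take a GAP-PARITY instance with $N=\lfloor(n-1)/2^{k-1}\rfloor$. Create an item $(i,z)$ for each $i\in[N]$ and each $z\in\{0,1\}^k$ of even weight. Site 1 gives every such item one $p$-token and $v_0$ $q$-tokens. Each site $j$ adds a $q$-token to $(i,z)$ when $x_{j,i}\oplus z_j=1$.

Then $m(q)=N2^{k-1}(v_0+k/2)$ on every instance. Site 1 puts $p$-tokens on one further item so that $m(p)=m(q)$. That item contributes nothing to $\Psi$.

As $z$ varies, $(x_{j,i}\oplus z_j)_j$ ranges over all strings with the same parity as $(x_{j,i})_j$. By homogeneity,
$$\Psi=\Psi_0-\frac{\kappa}{m(q)}\,|x_1\oplus\dots\oplus x_k|,$$
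where $\Psi_0$ does not depend on the instance. Any error $\epsilon_0<\Delta|\kappa|/(3\cdot2^{k}(v_0+k/2))$ therefore solves GAP-PARITY, and Theorem 10 applies. □

## 5 Protocols

In this section we give upper bounds for both families of divergences.

### 5.1 Protocols for $f$-divergences

Let $w=(w_1,\dots,w_k)$ with $w_j=(x_j,y_j)\in\mathbb R^2_+$. Write $|w_j|=x_j+y_j$ and, for $w\ne0$, $\rho(w)=\sum_jx_j/\sum_j|w_j|$.

We first show that an item's contribution is close to a sum of terms that each involve only $O(\sqrt k)$ sites. A quantum query algorithm is used to prove that these terms exist, but the protocol itself is classical. Given $\delta\in(0,1)$, fix $\zeta\in(0,1/2]$ such that $|\chi(\rho)-\chi(\rho')|\le\delta/2$ whenever $|\rho-\rho'|\le\zeta$.

**Lemma 12** *There is $D=D(f,\delta)$ with the following property. For every $k$ and every finite $\Sigma\subset\mathbb R_+^2$, there is $P:\Sigma^k\to[0,1]$ such that $|P(w)-\chi(\rho(w))|\le\delta$ for $w\ne0$, and $P$ is a sum of functions of at most $D\sqrt k-1$ arguments each.*

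*Proof* We use three facts about quantum queries to the list $w$.

- A maximum can be found with probability at least $1/2$ in $O(\sqrt k)$ queries (Dürr and Høyer 1996).
- The mean $\bar x$ of $k$ numbers in $[0,1]$ can be estimated within $2\pi\sqrt{\bar x}/N+\pi^2/N^2$, by a value in $[0,1]$, with probability at least $8/\pi^2$ in $O(N)$ queries (Brassard et al. 2002).
- The output probabilities of a $T$-query algorithm are polynomials of degree at most $2T$ in the indicators of the events $w_j=\sigma$, for $\sigma\in\Sigma$ (Beals et al. 2001).

Find $M=\max_j|w_j|$. Then estimate the means $\bar x$ and $\bar y$ of $\min(1,x_j/M)$ and $\min(1,y_j/M)$, using $N=\lceil8\pi\sqrt k/\zeta\rceil$. Repeat each step, taking the maximum or the median as appropriate, so that the total failure probability is at most $\delta/2$. From the estimates $\hat x,\hat y$ output $\chi(\hat x/(\hat x+\hat y))$, or 0 if a denominator vanishes.

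When all steps succeed, $\bar x+\bar y\ge1/k$, so each estimate has error at most $\zeta(\bar x+\bar y)/2$. The ratio $\hat x/(\hat x+\hat y)$ is then within $\zeta/(2(1-\zeta))\le\zeta$ of $\rho(w)$. Let $P(w)$ be the expected output. □

**Theorem 13** *For every bounded $\mathcal D_f$ and $\epsilon>0$ there is $D$ such that, for all fixed $k$ and $t$, some $t$-shared $\epsilon$-approximation has cost*
$$O\big(n^{1-1/g}\log(nm)\big),\qquad\text{where } g=\big\lceil\min(k,D\sqrt k)/t\big\rceil.$$
*The implied constant depends on $f$, $\epsilon$ and $k$. The sites need not know $m(p)$ or $m(q)$.*

*Proof* We may assume $\epsilon<\Delta$. Let $\delta=\epsilon/(5\Delta)$, and let $L$ be a large constant. Define
$$w_{j,i}=\Big(\frac{a_i^j}{m(p)},\frac{b^j_i}{m(q)}\Big),\qquad\hat w_{j,i}=\frac{a^j_i}{\sum_{i'}a^j_{i'}}+\frac{b^j_i}{\sum_{i'}b^j_{i'}},$$
with $0/0=0$. Then $\hat w_{j,i}\ge|w_{j,i}|$, $\sum_i\hat w_{j,i}\le2$ and $\sum_{j,i}|w_{j,i}|=2$.

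Each string $R_T$ supplies independent uniform numbers $U_{T,i}\in[0,1]$. Site $j$ sends its two token totals. It also reports $(i,a_i^j,b_i^j)$ whenever $U_{T,i}<(L\hat w_{j,i})^{1/g}$ for some $T\ni j$. By concavity, its expected number of reports is at most $2^k(2L)^{1/g}n^{1-1/g}$. We cap the list at $8k$ times this bound. With probability at least $7/8$ no list is cut, so it suffices to analyze the uncapped protocol.

The referee learns $m(p)$ and $m(q)$, and takes $P$ from Lemma 12 for the set of possible values of $w_{j,i}$. Let $w_A$ denote $w$ with the entries outside $A$ set to zero. Möbius inversion gives $P=\sum_{S\subseteq[k]}P_S$, where
$$P_S(w)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}P(w_A).$$
The function $P_S$ is bounded by $2^k$ in absolute value and depends only on the entries in $S$. It vanishes if one of those entries is zero, and it vanishes identically if $|S|>D\sqrt k-1$.

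For $w_{j,i}\ne0$, obtain $w^{j,i}$ from $(w_{1,i},\dots,w_{k,i})$ by zeroing every entry of size less than $\zeta|w_{j,i}|/k$. This removes at most a $\zeta$ fraction of the mass, so it changes $\rho$ by at most $\zeta$. Since $\Psi=\sum_{j,i}|w_{j,i}|\,\chi(p_i/(p_i+q_i))$, the sum
$$\sum_{j,S}\sum_i|w_{j,i}|\,P_S(w^{j,i})\tag{7}$$
is within $4\delta$ of $\Psi$.

Consider a nonzero term of (7). If all sites in $S\cup\{j\}$ report $i$, the referee can compute both the term and the probability of this event. The referee adds up the observed terms, each divided by its probability. This is an unbiased estimate of (7).

For such a term, every $\ell\in S\cup\{j\}$ has $\hat w_{\ell,i}\ge\zeta|w_{j,i}|/k$. These sites can be split into at most $g$ groups of size at most $t$, and the groups have independent strings. So they all report $i$ with probability at least $\min(1,L\zeta|w_{j,i}|/k)$.

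Different items are reported independently. For fixed $(j,S)$, the variance is therefore at most
$$\sum_i\frac{k4^k|w_{j,i}|}{L\zeta}\le\frac{2k4^k}{L\zeta}.$$
There are at most $k2^k$ pairs $(j,S)$. For $L$ large in terms of $k$, $\zeta$ and $\delta$, Chebyshev's inequality puts the estimate within $\delta$ of (7) with probability at least $7/8$. The resulting error in $\mathcal D_f$ is at most $5\delta\Delta=\epsilon$. □

The protocol uses each site's full frequency vector, so the theorem bounds communication and not local memory. For $t=1$ it matches Corollary 11 up to the logarithmic factor. It also determines how much coordination small sketches need.

**Corollary 14** *For every bounded $\mathcal D_f$ and $\epsilon\in(0,\Delta/2)$, there are $D_0,D>0$ such that the following holds for each fixed $k$. If $t\ge D\sqrt k$, there is a $t$-shared $\epsilon$-approximation of cost $O(\log(nm))$. If $t\le D_0\sqrt k$, every $t$-shared $\epsilon$-approximation costs $\Omega(n^{0.99})$, even for $m=n$.*

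*Proof* The first claim is Theorem 13 with $g=1$. For the second, $1\le t\le D_0\sqrt k$ forces $k\ge D_0^{-2}$. For small $D_0$ we then have $K(t+\log k)/\sqrt k\le0.01$, and Corollary 8 applies. □

### 5.2 Protocols for Bregman divergences

The Bregman divergences approximated by Guha et al. (2008), those with $F$ and $F''$ bounded, behave quite differently. Up to a small error they depend only on frequent items, so a standard deterministic summary is enough.

**Theorem 15** *If $F$ is continuously differentiable on $[0,1]$, then for every fixed $\epsilon>0$ there is a deterministic $\epsilon$-approximation of $\mathcal B_F$ in which each site stores and sends $O(\log(nm))$ bits.*

*Proof* Each site sends its token totals and, for each of $p$ and $q$, the summary of Misra and Gries (1982) with $\lceil1/\zeta\rceil$ counters. This summary underestimates each count by at most $\zeta$ times the site's total. By adding the summaries, the referee obtains nonnegative $\tilde p,\tilde q$ with $0\le p_i-\tilde p_i\le\zeta$ and $0\le q_i-\tilde q_i\le\zeta$.

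Subtracting an affine function, assume $F(0)=F'(0)=0$. The summand of $\mathcal B_F$ is $xA_1(x,y)+yA_2(x,y)$, where
$$A_1=F(x)/x-F'(y),\qquad A_2=F'(y)-F(y)/y.$$
Both functions are continuous on $[0,1]^2$ and vanish at the origin. Let $\omega$ be a common modulus of continuity in the maximum norm. At most $2/\sqrt\zeta$ items have $\max(p_i,q_i)>\sqrt\zeta$, so
$$\sum_i\big|p_iA_1(p_i,q_i)-\tilde p_iA_1(\tilde p_i,\tilde q_i)\big|\le\omega(\zeta)+\omega(\sqrt\zeta)+2\sqrt\zeta\max|A_1|.$$
The analogous bound holds for $A_2$. For small enough $\zeta$, the referee may therefore output $\mathcal B_F(\tilde p,\tilde q)$. □

## 6 Conclusions and open questions

For bounded $f$-divergences, the answer to the distributed question of Guha et al. depends on how widely randomness is shared. Seeds common to groups of order $\sqrt k$ sites are necessary and sufficient for logarithmic messages. With private coins and polylogarithmically many sites, any fixed improvement on the trivial estimate requires nearly linear communication.

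The first open question concerns the exponent for $t<\log k$. With private coins and fixed error, we have placed it between $1-O(\log k/\sqrt k)$ and $1-\Omega(1/\sqrt k)$. The factor $\log k$ enters only through Lemma 6. Can it be removed, or can the sites profit from using their data as a seed?

The second concerns the transition from Sect. 3 to Sect. 4. Our protocols have exponents of the form $1-1/g$ with $g$ an integer. As $\epsilon$ decreases with $f$ and $k$ fixed, does the optimal private-coin exponent take only these values?
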